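\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Rp}{R_\text{PDF}}
\newcommand{\Rc}{R_\text{CDF}}

\begin{document}

\title{The Half-Duplex AWGN Multiple-Relay Channel With Path Loss: How Much Can Partial Decoding Gain?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With one half-duplex relay, partial decoding is known to improve on complete decoding by at most 12.5\%. We show that no constant bound holds for multiple relays, even in the path loss model with real gains and equal powers and noise levels. For this model we determine the largest high-SNR ratio of the two rates, over all placements of $N$ relays, up to a factor that tends to one as $N$ grows. In free space, it is about $0.471N^{1/2}$ on a line, $0.204N^{2/3}$ in the plane, and $0.258N^{2/3}$ in three dimensions. For any path loss exponent above two, the three-dimensional ratio has the larger order $N^{3/4}$. The lower bound uses the distributed decode-forward form of partial decoding, with relay positions that depend on the SNR. The upper bound holds for all codes with fixed schedules. In free space, two relays with ordinary message splitting already attain the ratio $7/6$ at high SNR.
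\end{abstract}

\section{Introduction}

A decoding relay can recover the whole source message, as in {\it complete-decode-forward (CDF)}, or a part of it, as in {\it partial-decode-forward (PDF)}. Ong, Johnson, and Kellett~\cite{ojk} compared the two on the half-duplex additive white Gaussian noise (AWGN) single-relay channel. They proved that $\Rp\le\frac98\Rc$ when the source reaches the relay better than it reaches the destination. In the free-space path loss model, they showed that the relative gain vanishes as the relay approaches the source, as it approaches the destination, and as the signal-to-noise ratio (SNR) grows. They asked whether partial decoding is more useful with more relays. This paper answers that question in the path loss model.

Achievable rates for multiple half-duplex relays are given in~\cite{omj,rost}, and the capacity is known to within an additive constant that depends only on the number of relays~\cite{cardone}. The closest multiplicative comparisons concern routing. The best route keeps a fraction $1/(\lfloor N/2\rfloor+1)$ of the approximate capacity of a full-duplex network with $N$ relays~\cite{ezzeldin}, and at least a quarter of that of a half-duplex diamond network~\cite{jain}. The extremal networks in these works have freely chosen gains, many of them zero. Relay positions on a line were optimized in~\cite{placement}, for full-duplex complete decoding.

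Gains that come from distances cannot be chosen freely. A relay that hears the source much better than the destination does must be close to the source. It then looks almost like the source to every distant node, and so the channel matrix is nearly singular. The problem is to find how many parallel streams survive this effect.

\subsection{Main Results}

Let the nodes lie in $\mathbb R^D$, $D\in\{1,2,3\}$, with equal powers $P$ and unit noise. The amplitude gain at distance $d$ is $d^{-\nu}$, where $\nu\ge1$; free space is $\nu=1$. The source and the destination are at unit distance, and schedules are fixed. Here PDF allows a relay to decode any function of the message (see Section~\ref{sec:rates}), and $C$ is the capacity. Define
\begin{equation}\label{eq:gamma}
\Gamma(N)\triangleq\frac{\beta}{\beta+1}\left(\frac{\beta^2\mu N}{8}\right)^{1/\beta},
\end{equation}
with $\beta$ and $\mu$ as follows.
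\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|l}
Setting & $\beta$ & $\mu$ & $\Gamma(N)$, rounded\\ \hline
$D=1$ & $2$ & $\nu$ & $0.471\,(\nu N)^{1/2}$\\
$D=2$ & $3/2$ & $\nu/\sqrt2$ & $0.204\,(\nu N)^{2/3}$\\
$D=3$, $\nu=1$ & $3/2$ & $1$ & $0.258\,N^{2/3}$\\
$D=3$, $\nu>1$ & $4/3$ & $\nu/6^{1/3}$ & $0.118\,(\nu N)^{3/4}$
\end{tabular}
\end{center}

\begin{theorem}\label{thm:main}
Fix $D$, $\nu$, and $\epsilon\in(0,1)$ in the above model. For every sufficiently large $N$, the following hold.
\begin{itemize}
\item[(a)] There are placements of $N$ half-duplex relays, depending on $P$, for which
\begin{equation}
\liminf_{P\to\infty}\frac{\Rp}{\Rc}\ge(1-\epsilon)\Gamma(N).
\end{equation}
In these placements, every relay tends to the source or to the destination.
\item[(b)] There is a constant $K=K(N,D,\nu,\epsilon)$ such that, for every placement and every $P$,
\begin{equation}
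\Rp\le C\le(1+\epsilon)\Gamma(N)\Rc+K.
\end{equation}
\end{itemize}
\end{theorem}

So the largest high-SNR gain of partial decoding is $(1+o(1))\Gamma(N)$, and no other coding strategy gains more to first order. This gain arises when the three limits mentioned above, each of which removes the gain for one relay, are taken together. The factor $9/8$ is exceeded as soon as there is a second relay.

\begin{theorem}\label{thm:two}
Let $\nu=1$ and $N=2$. There are collinear placements, depending on $P$, for which message splitting achieves the rate $\frac76\Rc-O(1)$ as $P\to\infty$.
\end{theorem}

The proof of Theorem~\ref{thm:main} builds on several earlier ideas. Cuts in pure path loss networks were bounded through Cauchy determinants in~\cite{leveque}, and counting the modes of a field across a cut is due to~\cite{franceschetti}. Both works concern many source-destination pairs. Using nearby nodes as an antenna array is the basis of~\cite{ozgur}, and alternating two half-duplex relays is the successive relaying of~\cite{rankov}. The coding theorem that we use is from~\cite{lim}. Our contributions are the placement of relays over many scales, the estimate of all its cuts, and the matching converse.

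\section{Background}

\subsection{Channel Model}

The source is node $0$, the relays are nodes $1,\dots,N$, and the destination is node $N+1$. They occupy distinct points $x_i\in\mathbb R^D$, with $x_{N+1}=0$ and $|x_0|=1$. A listening node $j$ receives
\begin{equation}
Y_j=\sum_{i\text{ transmitting}}h_{ij}X_i+Z_j,\qquad h_{ij}=|x_i-x_j|^{-\nu},
\end{equation}
where the $Z_j$ are independent standard real Gaussian variables. All nodes know the gains. Rates are in nats per channel use. We write $L\triangleq\frac12\ln P$ and $a_+\triangleq\max\{a,0\}$.

\subsection{Half-Duplex and Power Constraints}

We adopt the constraints of~\cite{ojk}. Every input symbol satisfies $E[X_i^2]\le P$. In each channel use, a {\it state} $\sigma$ specifies which relays transmit and which listen; the source transmits and the destination listens in all states. The sequence of states is chosen in advance. Its time fractions $\pi_\sigma$ form the {\it schedule}. The capacity $C$ is the supremum of the rates of such codes with vanishing error probability.

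A {\it cut} is a set $S$ of nodes that contains the source but not the destination. Let $H_{S,\sigma}$ be the matrix with entries $\sqrt P h_{ij}$, where $i\in S$ transmits and $j\notin S$ listens in state $\sigma$. Let $\Lambda(S,\sigma)$ be the logarithm of the largest absolute value of a minor of $H_{S,\sigma}$. The empty minor counts as $1$, so $\Lambda\ge0$.

\subsection{Achievable Rates}\label{sec:rates}

In CDF, a subset of the relays decodes the whole message in some order, and the other relays are silent. The source comes first in the order and the destination last. The rate is~\cite[Thm.~3]{omj}
\begin{equation}\label{eq:cdf}
\Rc=\sup\ \min_j\ \sum_\sigma\pi_\sigma\, I(X_{\text{before }j};Y_j\mid X_{\text{all others}},\sigma).
\end{equation}
The minimum is over the chosen relays and the destination. The supremum is over subsets, orders, schedules, and input distributions.

\begin{lemma}\label{lem:cdf}
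For every placement,
\begin{equation}
\tfrac12\ln(1+P)\le\Rc\le\tfrac12\ln(1+P)+(1+\nu)\ln(N+1).
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:cdf}]
The empty subset gives the lower bound. For the upper bound, project the nodes onto the line through the source and the destination. Between these two lies an open interval of length $1/(N+1)$ that contains no projection. Let $j$ be the first node in the decoding order on the destination's side of this interval. Each of the at most $N+1$ earlier nodes has gain at most $(N+1)^\nu$ to node $j$. So the term of node $j$ in \eqref{eq:cdf} is at most $\frac12\ln(1+(N+1)^{2+2\nu}P)$.
\end{IEEEproof}

In PDF, each relay decodes some function of the message and forms its inputs from what it has decoded. Let $\Rp$ be the supremum of the rates of such codes. They include ordinary message splitting. They also include {\it distributed decode-forward}, the extension of PDF to networks by Lim, Kim, and Kim~\cite{lim}. In that scheme, the source computes from the message one index for each relay and block, and the relay decodes this index and forwards it.

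We use the following special case of the unicast theorem of~\cite{lim}. Consider a discrete memoryless relay network with independent inputs $X=(X_i)$. Let the auxiliary variables $U_j$, one for each node other than the source, be independent of each other and of the outputs given $X$. Then distributed decode-forward achieves every rate below
\begin{equation}\label{eq:ddf}
\min_S\Big\{I(X_S;U_{S^c}\mid X_{S^c})-\sum_{j\in S^c}I(U_j;X\mid X_j,Y_j)\Big\}.
\end{equation}
Together with the cut-set bound, this reduces our problem to one about minors.

\begin{lemma}\label{lem:minors}
There is a constant $K_N$, depending only on $N$, such that for any two states $\sigma_1$ and $\sigma_2$,
\begin{equation}\label{eq:sandwich}
\min_S\frac{\Lambda(S,\sigma_1)+\Lambda(S,\sigma_2)}2-K_N\le\Rp\le C\le\max_\pi\min_S\sum_\sigma\pi_\sigma\Lambda(S,\sigma)+K_N.
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:minors}]
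In each state, the input covariance is at most $(N+1)P$ times the identity. So the term for $(S,\sigma)$ in the cut-set bound~\cite[Thm.~1]{omj} is at most $\frac12\ln\det(I+(N+1)H_{S,\sigma}H_{S,\sigma}^{\mathsf T})$. This determinant is the sum of the squared minors of $H_{S,\sigma}$, with those of size $k$ weighted by $(N+1)^k$. This gives the last inequality.

For the first inequality, treat one channel use in each of $\sigma_1$ and $\sigma_2$ as a single use of a memoryless network. Let all transmitted symbols be independent and uniform on $[-\sqrt P,\sqrt P]$. Let $U_j$ be $Y_j$ with its noise replaced by an independent copy $Z_j'$. The usual quantization argument~\cite[Sec.~3.4]{egk} extends \eqref{eq:ddf} to these variables and keeps the inputs in their range.

Each received symbol contributes at most $h(Z_j'-Z_j)-h(Z_j')=\frac12\ln2$ to the sum in \eqref{eq:ddf}, where $h(\cdot)$ is differential entropy. The first term of \eqref{eq:ddf} is a sum over the two states. In either state, take a nonsingular $k\times k$ submatrix $H$ of $H_{S,\sigma}$, with transmitters $A$ and listeners $B$. That state contributes at least
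\[
I(X_A;U_B\mid X_{A^c})\ge\ln|\det H|+k\ln2-\tfrac k2\ln(2\pi e)\ge\ln|\det H|-k.
\]
Choosing the largest minor and dividing by the two channel uses completes the proof.
\end{IEEEproof}

\section{CDF vs.\ PDF for $N$ Relays}

We first expand the gains in coordinates that treat the source and the destination alike. Define
\begin{equation}
z_i\triangleq\frac{x_i}{|x_i|^2}-x_0,\qquad \rho_i\triangleq|z_i|=\frac{|x_i-x_0|}{|x_i|},\qquad u_i\triangleq\frac{z_i}{\rho_i}.
\end{equation}
This inversion sends the source to $\rho=0$ and the destination to $\rho=\infty$. For relays, it gives
\begin{equation}\label{eq:inversion}
h_{ij}=|x_i|^{-\nu}|x_j|^{-\nu}|z_i-z_j|^{-\nu},\qquad |\rho_i-1|\le\frac1{|x_i|}\le\rho_i+1.
\end{equation}
For $P>1$, the {\it level} of node $i$ is $\tau_i\triangleq\nu(\ln\rho_i)/L$. Negative levels are near the source, and positive levels are near the destination.

Let $C_m$ be the Gegenbauer polynomials of parameter $\nu/2$. Their generating function shows that, for $\rho_i<\rho_j$,
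\begin{equation}\label{eq:gegenbauer}
|z_i-z_j|^{-\nu}=\sum_{m\ge0}C_m(u_i\cdot u_j)\,\rho_i^m\rho_j^{-m-\nu}.
\end{equation}
On $[-1,1]$ we have $|C_m|\le C_m(1)$, and $C_m(1)$ grows at most polynomially in $m$.

\begin{lemma}\label{lem:modes}
There are real polynomial functions $\phi_1=1,\phi_2,\dots$ on the unit sphere of $\mathbb R^D$, called modes, with orders $0=m_1<m_2\le m_3\le\cdots$, such that
\begin{equation}\label{eq:modes}
C_m(u\cdot u')=\sum_{q:\,m_q=m}\phi_q(u)\phi_q(u').
\end{equation}
The modes of each order are linearly independent. The numbers $g_q\triangleq m_q/\nu$ satisfy
\begin{equation}\label{eq:g}
g_q\le\frac{(q-1)^{\beta-1}}\mu,\qquad g_q\sim\frac{q^{\beta-1}}\mu\quad\text{as }q\to\infty.
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:modes}]
We check that the kernel $C_m(u\cdot u')$ is positive semidefinite and find its rank. For $D=1$, it equals $C_m(1)u^mu'^m$ and has rank $1$. For $D=2$, $C_m(\cos\vartheta)$ is a combination of $\cos((m-2k)\vartheta)$, $0\le k\le m$, with positive coefficients~\cite[Eq.~18.5.11]{dlmf}. So the rank is $m+1$. For $D=3$ and $\nu=1$, $C_m$ is the Legendre polynomial of degree $m$, and the addition theorem for spherical harmonics gives rank $2m+1$. For $D=3$ and $\nu>1$, $C_m$ is a combination of the Legendre polynomials of degrees $m,m-2,\dots$, again with positive coefficients~\cite[Eq.~18.18.16]{dlmf}. So the rank is $(m+1)(m+2)/2$.

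Diagonalizing the kernels gives \eqref{eq:modes}. In the four cases, the number of modes of order below $m$ is
\[
m,\qquad m(m+1)/2,\qquad m^2,\qquad m(m+1)(m+2)/6.
\]
Each is at least its leading term and is asymptotic to it. This gives \eqref{eq:g}.
\end{IEEEproof}

Thus mode $q$ loses $g_qL$ nats per unit of level that it crosses. In what follows, $\theta\triangleq\beta\mu/2$. Note that $1<\beta\le2$.

\subsection{A Lower Bound on the Ratio}

We will choose $n$ {\it sites} and then put two relays at each site. In this subsection, the indices $1,\dots,n$ refer to sites. Fix nonzero numbers $\tau_1<\dots<\tau_n$, and put site $l$ at
\begin{equation}\label{eq:sites}
z_l=\xi_l\,e^{L\tau_l/\nu}u_l,
\end{equation}
where $\xi_l\in[1,2]$ and the unit vector $u_l$ do not depend on $L$. For $i<j$, define the {\it height}
\begin{equation}
c(i,j)\triangleq\min_{\tau_i\le\tau\le\tau_j}(1+|\tau|)=1+(\tau_i)_++(-\tau_j)_+.
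\end{equation}

A {\it family} is a set of triples $(i,j,q)$, each consisting of two sites $i<j$ and a mode $q$. No site may appear twice, and triples with the same mode must have disjoint intervals $[i,j]$. The {\it value} of a family is
\begin{equation}
V\triangleq\sum_{(i,j,q)}\big[c(i,j)-g_q(\tau_j-\tau_i)\big].
\end{equation}
The next lemma shows that every family yields a large minor.

\begin{lemma}\label{lem:det}
The $\xi_l$ and $u_l$ can be chosen so that the following holds for every family. If $A$ and $B$ are its sets of left and right endpoints, then as $L\to\infty$,
\begin{equation}
\ln\Big|\det\big(\sqrt Ph_{ij}\big)_{i\in A,\,j\in B}\Big|\ge LV-O(1).
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:det}]
Let $J=\det(|z_i-z_j|^{-\nu})_{i\in A,j\in B}$. For large $L$ we have $\rho_1<\dots<\rho_n$, and \eqref{eq:gegenbauer} expands $J$ as an absolutely convergent sum of monomials in the radii. We first show that the monomial
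\begin{equation}\label{eq:monomial}
\prod_{(i,j,q)}\rho_i^{m_q}\rho_j^{-m_q-\nu}
\end{equation}
has a nonzero coefficient for almost all directions.

Write $m(l)$ for the order of the mode in the triple containing $l$. In each term of the determinant, a site occurs in exactly one entry. The exponent of its radius determines the order $m$ used in that entry, and the sign of the exponent determines whether the site is the inner or the outer one. Hence the coefficient of \eqref{eq:monomial} is
\begin{equation}\label{eq:coefficient}
\det\big(\mathbf 1\{i<j\}\,\langle v_i,v_j\rangle\big)_{i\in A,\,j\in B},
\end{equation}
where $v_l$ has coordinate $\phi_q(u_l)$ if $m_q=m(l)$, and zero otherwise.

The expression \eqref{eq:coefficient} is linear in each $v_l$. As $u_l$ varies, $v_l$ spans the coordinate subspace of order $m(l)$, by Lemma~\ref{lem:modes}. So if \eqref{eq:coefficient} vanished for all directions, it would vanish for all vectors in these subspaces. But take $v_i=v_j$ to be the $q$-th unit vector for each triple $(i,j,q)$, and list the triples by increasing $j$. Since intervals with the same mode are disjoint, the matrix is triangular with unit diagonal. So \eqref{eq:coefficient} is not identically zero. For $D\ge2$, it is a polynomial on a product of connected spheres, and is nonzero almost everywhere. For $D=1$, changing a direction affects only the sign, so it is nonzero everywhere. There are countably many families, and we fix directions that work for all of them.

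Now substitute \eqref{eq:sites} and collect terms, to get $J=\sum_E b_E(\xi)e^{LE}$. Only finitely many terms have $E$ above any given number, because the $\tau_l$ are distinct. The monomial \eqref{eq:monomial} contributes to
\[
E_0=\sum_{(i,j,q)}\big[-\tau_j-g_q(\tau_j-\tau_i)\big].
\]
So $b_{E_0}$ is a nontrivial finite combination of distinct monomials in $\xi$, and is nonzero for almost all $\xi$. We fix $\xi$ that works for all families. The largest $E$ with $b_E(\xi)\ne0$ is then at least $E_0$, and its term dominates as $L\to\infty$. Thus $\ln|J|\ge LE_0-O(1)$.

Finally, \eqref{eq:inversion} and $\tau_l\neq0$ give $\ln|x_l|^{-\nu}\ge L(\tau_l)_+-O(1)$. The lemma follows from $1+(\tau_i)_++(\tau_j)_+-\tau_j=c(i,j)$.
\end{IEEEproof}

We now choose the $\tau_l$. For a large parameter $M$, let $b\triangleq\sqrt M$ and
\begin{equation}
\Delta(c)\triangleq\frac{\theta c}{(M/c+b)^\beta},\qquad c\ge1.
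\end{equation}
The function $\Delta$ is increasing, and $\Delta(\lambda c)\le\lambda^3\Delta(c)$ for $\lambda\ge1$. Set $t_1=\Delta(1)/2$ and $t_{l+1}=t_l+\Delta(1+t_l)$, and stop at the first $t_l\ge2M$. Let $\tau_1<\dots<\tau_n$ be the numbers $\pm t_l$. Then each gap satisfies $\tau_{l+1}-\tau_l=\Delta(c(l,l+1))$.

\begin{lemma}\label{lem:brackets}
As $M\to\infty$,
\begin{equation}\label{eq:count}
n\le(1+o(1))\frac{2M^\beta}{\theta\beta}.
\end{equation}
Moreover, let $\Omega$ be any set of sites with $1\in\Omega$ and $n\notin\Omega$. There is a family with left endpoints in $\Omega$, right endpoints outside $\Omega$, and value
\begin{equation}\label{eq:value}
V\ge(1-o(1))\frac{\beta}{\beta+1}M,
\end{equation}
where the $o(1)$ term does not depend on $\Omega$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:brackets}]
Since $\Delta(c)/c\le\theta b^{-\beta}\to0$, the integral of $1/\Delta$ from $1+t_l$ to $1+t_{l+1}$ is $1-o(1)$, and the last $1+t_l$ is at most $3M$. By Minkowski's inequality,
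\[
\int_1^{3M}\frac{dc}{\Delta(c)}=\frac1\theta\int_1^{3M}\Big(\frac Mc+b\Big)^\beta\frac{dc}c
\le\frac1\theta\Big(\frac M{\beta^{1/\beta}}+b(\ln3M)^{1/\beta}\Big)^\beta.
\]
This gives \eqref{eq:count}.

To build the family, read the sites in $\Omega$ as opening brackets and the others as closing brackets. Scan from left to right, and match each closing bracket to the nearest unmatched opening bracket on its left, if there is one. The sites between a matched pair $(i,j)$ are matched among themselves. We call $\{i,\dots,j\}$ the {\it run} of this pair. At least one of the sites $1$ and $n$ is matched, since site $1$, if never matched, is still available when site $n$ is scanned.

Consider a run with $k$ pairs whose outer pair has height $c$. All its pairs have height at least $c$. Let $\eta\triangleq16\theta b^{1-\beta}$, and take $M$ large enough that $\eta<1$. We claim that
\begin{equation}\label{eq:local}
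(k-1)c<M\quad\Longrightarrow\quad 1+|\tau|\le(1+\eta)c\ \text{ throughout the run}.
\end{equation}
To see this, move away from the point of the run where $1+|\tau|=c$. While $1+|\tau|\le2c$, each gap entered has length at most $8\Delta(c)$. There are fewer than $2k$ gaps, and $k\le M/c+b$. So the total distance is at most
\[
16k\Delta(c)\le16\theta c\,(M/c+b)^{1-\beta}\le\eta c.
\]
In particular, $1+|\tau|$ never reaches $2c$, and \eqref{eq:local} follows.

The heights of all matched pairs sum to at least $M$. Otherwise, \eqref{eq:local} would apply to the run containing site $1$ or site $n$. As that site has $|\tau|\ge2M$, the outer pair alone would have height above $M$, a contradiction.

Select pairs in increasing order of their right endpoints, and stop when their heights first sum to at least $M$. A pair is selected only after all the pairs inside it, so the selected pairs form disjoint runs. Take one of these runs, with $k$ pairs and outer height $c$. Its $k-1$ inner pairs were selected before the last step, so $(k-1)c<M$. By \eqref{eq:local}, its gaps have length at most $(1+\eta)^3\Delta(c)$.

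Give the pairs of this run the modes $q=1,\dots,k$, in decreasing order of their right endpoints. Doing this in every run produces a family. The pair with mode $q$ encloses at most $k-q$ pairs, so it spans at most $2(k-q)+1$ gaps. By \eqref{eq:g},
\[
\sum_{q=1}^k\big(2(k-q)+1\big)g_q\le\frac1\mu\int_0^k2(k-s)s^{\beta-1}\,ds=\frac{k^{\beta+1}}{\theta(\beta+1)}.
\]
Hence the terms $g_q(\tau_j-\tau_i)$ of the run sum to at most
\[
(1+\eta)^3\Delta(c)\frac{k^{\beta+1}}{\theta(\beta+1)}\le\frac{(1+\eta)^3}{\beta+1}\,kc.
\]
The heights in the run sum to at least $kc$. Adding over the runs gives $V\ge\big(1-(1+\eta)^3/(\beta+1)\big)M$ for large $M$. Since $\eta\to0$, we have \eqref{eq:value}.
\end{IEEEproof}

With these lemmas, we prove part (a) of Theorem~\ref{thm:main}. Take
\[
M=(1-\epsilon/2)(\beta^2\mu N/8)^{1/\beta}.
\]
For large $N$, \eqref{eq:count} gives $2n\le N$, and the right-hand side of \eqref{eq:value} is at least $(1-\epsilon)\Gamma(N)$. Fix such an $N$, and place the sites as in Lemma~\ref{lem:det}.

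Put one relay at each site, and a second relay at a small distance $\zeta$ from it. Any surplus relays are put near the source and are not used. In state $\sigma_1$, the first relay of each site transmits and the second listens. In state $\sigma_2$, the roles are reversed. For each $L$, we choose $\zeta$ small enough for the three cases below, which cover all cuts $S$.
\begin{enumerate}
\item The cut separates the two relays of a site. In one of the states, $H_{S,\sigma}$ has the entry $\sqrt P\zeta^{-\nu}$. So $\Lambda(S,\sigma)\ge2ML$ for small $\zeta$.
\item The cut separates no such pair, and either site $1$ is outside $S$ or site $n$ is in $S$. The link from the source to site $1$, or from site $n$ to the destination, crosses the cut. As $|\tau_1|=\tau_n\ge2M$, we have $\Lambda(S,\sigma)\ge2ML-O(1)$ in both states.
\item Otherwise, the set $\Omega$ of sites in $S$ satisfies the conditions of Lemma~\ref{lem:brackets}. In each state, every site has one transmitter and one listener. So $H_{S,\sigma}$ has a minor that tends to the determinant in Lemma~\ref{lem:det} as $\zeta\to0$. For small $\zeta$, both states have $\Lambda(S,\sigma)\ge(1-\epsilon)\Gamma(N)L-O(1)$.
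\end{enumerate}
There are finitely many cuts, and $M\ge(1-\epsilon)\Gamma(N)$. So Lemma~\ref{lem:minors} gives $\Rp\ge(1-\epsilon)\Gamma(N)L-O(1)$, while Lemma~\ref{lem:cdf} gives $\Rc=L+O(1)$. Since no $\tau_l$ is zero, every site tends to the source or to the destination. This proves part (a). \hfill$\blacksquare$

\subsection{An Upper Bound on the Ratio}

Consider now an arbitrary placement, with relay levels $\tau_i$. We average over the cuts $S_t\triangleq\{i:\tau_i<t\}$, $t\in\mathbb R$. Each cut is bounded by assigning a cost to every relay and to every mode.

Let $M\triangleq(\beta^2\mu N/8)^{1/\beta}$, so that $M^\beta=\beta\theta N/4$ and $\Gamma(N)=\beta M/(\beta+1)$. For a given $t$, define
\[
c\triangleq1+|t|,\qquad \bar g\triangleq\frac{(M/c)^{\beta-1}}\mu,\qquad \bar r\triangleq\frac{\beta c}{2\bar g}=\frac{\theta c^\beta}{M^{\beta-1}}.
\]
The costs are
\begin{equation}
y_t(r)\triangleq\frac c2\Big(1-\frac r{\bar r}\Big)_+^\beta,\qquad w_t(g)\triangleq c\,\omega(g/\bar g),
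\end{equation}
where $\omega(s)\triangleq1-\beta s+(\beta-1)s^{\beta/(\beta-1)}$ for $0\le s\le1$, and $\omega(s)\triangleq0$ for $s>1$. The function $\omega$ is continuous and falls from $1$ to $0$.

Young's inequality gives $1-\beta sa\le(1-a)_+^\beta+\omega(s)$ for $a\ge0$ and $0\le s\le1$. Apply it with $s=\min\{g/\bar g,1\}$, once with $a=r/\bar r$ and once with $a=r'/\bar r$. Adding the two and multiplying by $c/2$, we get
\begin{equation}\label{eq:young}
c-g(r+r')\le y_t(r)+y_t(r')+w_t(g)-(g-\bar g)_+(r+r')
\end{equation}
for all $g,r,r'\ge0$. Define the total cost
\begin{equation}
\Phi(t,\sigma)\triangleq\sum_qw_t(g_q)+\sum_{\substack{\text{relay }i\text{ transmits}\\ \tau_i<t}}y_t(t-\tau_i)+\sum_{\substack{\text{relay }j\text{ listens}\\ \tau_j>t}}y_t(\tau_j-t).
\end{equation}

\begin{lemma}\label{lem:cut}
If $|t-\tau_i|\ge1/L$ for every relay $i$, then
\[
\Lambda(S_t,\sigma)\le L\Phi(t,\sigma)+K',
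\]
where $K'$ depends only on $N$, $D$, and $\nu$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:cut}]
For $i\in S_t$ and $j\notin S_t$, equations \eqref{eq:inversion}--\eqref{eq:modes} give $\sqrt Ph_{ij}=\sum_qF_{iq}G_{jq}$, where
\[
F_{iq}=\sqrt P\,|x_i|^{-\nu}\rho_i^{m_q}\phi_q(u_i),\qquad G_{jq}=|x_j-x_0|^{-\nu}\rho_j^{-m_q}\phi_q(u_j).
\]
This also holds when $i$ is the source or $j$ is the destination, with only the term $q=1$ present. We have
\[
\frac1{|x_i|\,|x_j-x_0|}\le(1+\rho_i)\Big(1+\frac1{\rho_j}\Big)\le4e^{L|t|/\nu},
\]
and $|\phi_q(u_i)\phi_q(u_j)|\le C_{m_q}(1)$ by \eqref{eq:modes}. Let $r_l=|\tau_l-t|$. Using \eqref{eq:young} and $L(r_i+r_j)\ge2$,
\begin{equation}\label{eq:entry}
|F_{iq}G_{jq}|\le\gamma_q\,e^{L[y_t(r_i)+y_t(r_j)+w_t(g_q)]},\qquad \gamma_q\triangleq4^\nu C_{m_q}(1)\,e^{-2(g_q-\bar g)_+}.
\end{equation}
For the source and the destination we set $y_t=0$; then \eqref{eq:entry} still holds, because $w_t(g_1)=c$. Since $\bar g\le M^{\beta-1}/\mu$, the sum $\sum_q\gamma_q$ is bounded in terms of $N$, $D$, and $\nu$.

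By the Cauchy--Binet formula, a $k\times k$ minor is a signed sum of products of $k$ factors $F_{iq}G_{jq}$, in which no transmitter, listener, or mode is repeated. All costs are nonnegative. So the absolute value of the minor is at most $k!\,(\sum_q\gamma_q)^ke^{L\Phi(t,\sigma)}$.
\end{IEEEproof}

We now prove part (b). Fix $T>0$, and weight the cuts with $|t|\le T$ by the probability density
\[
p(t)\triangleq\frac\beta2(1+|t|)^{-\beta-1},\qquad t\in\mathbb R.
\]
The $o(1)$ terms below refer to $N\to\infty$ with $T$ fixed. They are uniform in $t$, the placement, the state, and $P$.

First, consider the modes. The number $\kappa\triangleq M/c$ tends to infinity. By \eqref{eq:g}, $g_{\lceil\kappa s\rceil}/\bar g\to s^{\beta-1}$ for every $s>0$, and the ratio exceeds $1$ for all $s\ge2$ once $\kappa$ is large. Dominated convergence gives
\begin{equation}\label{eq:modecost}
\sum_qw_t(g_q)=(1+o(1))\,c\kappa\int_0^1\omega(s^{\beta-1})\,ds=(1+o(1))\frac{\beta-1}{\beta+1}M.
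\end{equation}

Next, consider a relay $i$. In a given state it either transmits or listens, so it contributes to $\Phi(t,\sigma)$ only for $t$ on one side of $\tau_i$. Its contribution vanishes unless $|t-\tau_i|<\bar r\le\delta$, where $\delta\triangleq\theta(1+T)^\beta/M^{\beta-1}=o(1)$. For such $t$, the number $c$ is within a factor $1+\delta$ of $c_i\triangleq1+|\tau_i|$. Hence $\bar r\le r_i^*\triangleq(1+\delta)^\beta\theta c_i^\beta/M^{\beta-1}$, and the weighted contribution of the relay is at most
\begin{equation}\label{eq:relaycost}
\frac\beta4(1+\delta)^\beta c_i^{-\beta}\int_0^{r_i^*}\Big(1-\frac r{r_i^*}\Big)^\beta dr
=\frac{(1+\delta)^{2\beta}\beta\theta}{4(\beta+1)M^{\beta-1}}
=(1+o(1))\frac{M}{(\beta+1)N}.
\end{equation}
This bound does not depend on where the relay is. Adding \eqref{eq:modecost} and $N$ copies of \eqref{eq:relaycost}, we have, for every state,
\begin{equation}\label{eq:average}
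\int_{-T}^Tp(t)\Phi(t,\sigma)\,dt\le(1+o(1))\Gamma(N).
\end{equation}

Since $p\le1$, the $t\in[-T,T]$ to which Lemma~\ref{lem:cut} applies have total weight at least $1-(1+T)^{-\beta}-2N/L$. Average the last inequality of \eqref{eq:sandwich} over these cuts, under the maximizing schedule. By \eqref{eq:average},
\[
\Big(1-(1+T)^{-\beta}-\frac{2N}L\Big)C\le(1+o(1))\Gamma(N)L+K_N+K'.
\]
Choose $T$ large, then $N$, and then $L_0$. We obtain $C\le(1+\epsilon)\Gamma(N)L+K$ for all placements and all $L\ge L_0$. As $C$ is nondecreasing in $P$, enlarging $K$ gives $C\le K$ for $L<L_0$. Finally, $\Rc\ge L_+$ by Lemma~\ref{lem:cdf}. This completes the proof of Theorem~\ref{thm:main}. \hfill$\blacksquare$

\subsection{A Note on the Half-Duplex Constraint}

The same proofs apply to full-duplex relays. Each site then needs only one relay, and in \eqref{eq:relaycost} each relay contributes on both sides of its level. So Theorem~\ref{thm:main} holds with $\Gamma(2N)$ in place of $\Gamma(N)$. To first order, the half-duplex constraint costs half of the relays.

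\section{Case Study: One and Two Relays in Free Space}

In this section, $\nu=1$.

\subsection{One Relay}

The relay is at distance at least $1/2$ from the source or from the destination. The cut around that terminal gives $C\le\frac12\ln(1+9P)$. So $\Rp/\Rc\to1$ as $P\to\infty$, even if the relay's position depends on $P$.

\subsection{Two Relays}

We now prove Theorem~\ref{thm:two}. The scheme combines successive relaying with cancellation of the inter-relay interference by the source.

Let $d=P^{-1/6}$ and $\ell=\ln(1/d)$, so that $\sqrt P=d^{-3}$ and $L=3\ell$. On the segment from the source to the destination, put relay $1$ at distance $d$ from the source and relay $2$ at distance $d$ from the destination. The gains are
\[
h_{01}=h_{23}=\frac1d,\qquad h_{02}=h_{13}=\frac1{1-d},\qquad h_{12}=\frac1{1-2d},\qquad h_{03}=1.
\]
Each block has two phases of equal length. Its message is split into $W_0,W_1,W_2,W_3$, of rates $2\ell,\ell,\ell,3\ell$ per channel use of one phase, each reduced by a sufficiently large constant. All codewords below come from independent unit-power Gaussian codebooks. A codeword received with amplitude of order $d^{-a}$, over interference and noise of order $d^{-a'}$, can be decoded at rate $(a-a')\ell-O(1)$.

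\subsubsection{Relay 1 Transmits}
Relay $1$ knows $W_1$ from the previous block. With $S_k$ denoting the codeword of $W_k$, the inputs are
\[
X_1=\tfrac12d^{-3}S_1,\qquad X_0=\tfrac12\big(d^{-3}S_0+d^{-1}S_2\big)-\frac{1-d}{1-2d}X_1.
\]
The signal $X_1$ cancels at relay $2$, and the outputs are
\[
Y_2=\frac{d^{-3}S_0+d^{-1}S_2}{2(1-d)}+Z_2,\qquad
Y_3=\frac{d^{-3}S_0+d^{-1}S_2}2-\frac{d^{-1}S_1}{2(1-d)(1-2d)}+Z_3.
\]
Relay $2$ decodes $W_0$ and then $W_2$. The destination decodes $W_0$ and stores the rest of its signal.

\subsubsection{Relay 2 Transmits}
Let $S_2'$ be a second codeword for $W_2$, and let $S_1'$ carry the part $W_1$ of the next block. The inputs are
\[
X_2=\tfrac12d^{-3}S_2',\qquad X_0=\tfrac12\big(d^{-3}S_3+S_1'\big)-\frac d{1-2d}X_2.
\]
The signal $X_2$ cancels at relay $1$, and the outputs are
\[
Y_1=\frac{d^{-4}S_3+d^{-1}S_1'}2+Z_1,\qquad
Y_3=\frac12\Big(d^{-4}-\frac{d^{-2}}{1-2d}\Big)S_2'+\frac{d^{-3}S_3+S_1'}2+Z_3.
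\]
Relay $1$ decodes $W_3$ and then the next $W_1$. The destination decodes $W_2$ and then $W_3$. It now removes $S_2$ from the stored signal and decodes the current $W_1$.

For small $d$, the power constraints hold in both phases. One extra phase starts the scheme, and its cost vanishes over many blocks. The rate is $\frac72\ell-O(1)=\frac76L-O(1)$. With Lemma~\ref{lem:cdf}, this proves Theorem~\ref{thm:two}. \hfill$\blacksquare$

\section{Remarks}

In the path loss model with equal powers and noise levels, complete decoding adds only $O(\log N)$ nats to the direct rate, wherever the relays are. At high SNR, partial decoding can multiply that rate by $(1+o(1))\Gamma(N)$, and no code does better. The exponent of $N$ is set by the number of modes of each order. In three dimensions, the free-space gain $1/|x-x'|$ is a harmonic function and has fewer modes than any steeper power law. This explains the jump from $N^{2/3}$ to $N^{3/4}$.

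Theorem~\ref{thm:main} takes $P\to\infty$ before $N\to\infty$, and its placements apply the power law at arbitrarily short distances. It therefore marks the limit of what can be proved in this model, and does not predict the gain at moderate SNR.

The scheme for two relays uses only independent pieces of the message, whereas the scheme for $N$ relays has them decode more general functions. We have not determined whether message splitting alone attains the order $N^{1/\beta}$.

\end{document}
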